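# Privacy Auditing with Imperfect Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-run privacy audit includes each of $m$ examples according to a fair coin and compares the number of correctly guessed coins with a binomial distribution. We determine which other coin distributions keep this test sound. For pure differential privacy, at every fixed $\varepsilon>0$, the audit is asymptotically sound if and only if the coins have $m-o(m)$ bits of entropy. Our main result is the converse direction: a private algorithm can exploit any linear entropy deficit, whatever its structure, and the gain we obtain is optimal up to logarithmic factors. We also analyze the audit that includes exactly half of the examples. With positive guesses only, its worst-case error at nominal level 5% converges to about 26%, and we give an asymptotically exact replacement p-value.

## 1 Introduction

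A privacy audit tries to refute the claim that an algorithm is differentially private (DP) [DMNS06]. Steinke, Nasr, and Jagielski [SNJ23] showed that one execution is enough. Their auditor tosses $m$ coins to decide which of $m$ examples enter the dataset, and then guesses some of the coins from the output. Under $\varepsilon$-DP, the guesses do no better than independent trials with success probability

$$p:=\frac{e^\varepsilon}{e^\varepsilon+1}.$$

Substantially higher accuracy therefore refutes the claim.

This argument assumes nothing about the algorithm beyond the claim being tested. It does assume that the coins are fair and independent. An auditor might instead split the examples into equal halves, balance the split within groups, or derive the coins from a hash function. Some dependencies obviously break the audit, such as using one coin for several examples. Others, such as those of a high-rate error-correcting code, are only visible in nearly all of the coins at once, and a private algorithm may seem too noisy to use them. So we ask

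> *For which distributions of the coins is the one-run audit sound?*

### 1.1 Our Contributions

**Our characterization (§2):** We show that asymptotic soundness depends only on entropy. If the coins have $m-o(m)$ bits of entropy, no $\varepsilon$-DP algorithm beats the binomial baseline by a linear margin. Otherwise some $\varepsilon$-DP algorithm does, however small the constant $\varepsilon$ is. We also find the exact limiting probability of such a failure. As a consequence, $m/2$-wise independent coins always suffice, while $0.49m$-wise independent coins can make the audit fail with probability tending to one.

**Our analysis (§5):** The positive direction is a short change of measure. For the converse, we start from an arbitrary set of coin vectors of density $e^{-\gamma m}$. We construct an $\varepsilon$-DP algorithm that, on every vector in the set, beats the baseline by $\Omega_\varepsilon(\gamma m/\log^2(4/\gamma))$ guesses with high probability. For some sets, $O(\gamma m)$ is the most that is possible. The construction is a private analogue of a next-bit predictor.

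**Fixed-size datasets (§6):** Including exactly half of the examples loses only $O(\log m)$ bits, but it invalidates the confidence level. For an auditor who only guesses "included", the Gaussian tail probability at $z$ standard deviations becomes exactly $e^{-z^2/2}$ in the limit.

## 2 Our Auditing Setting

We use the formalism of [SNJ23]. A vector $s\in\{-1,+1\}^m$ records which examples are included. A randomized map $M:\{-1,+1\}^m\to\{-1,0,+1\}^m$ represents training followed by the attack, and an output of $0$ is an abstention. We call the distribution $\mu$ of the coins the *design*.

**Algorithm 1: One-run audit with design $\mu$ and level $\beta$**

1. Sample $S\gets\mu$ and $T\gets M(S)$.
2. Count the guesses, $R=\|T\|_1$, and the correct guesses, $W=|\{i:T_i=S_i\}|$.
3. Return the supremum $\varepsilon_{\rm LB}$ of all $\varepsilon'\ge0$ with $\mathbb P\big[\mathsf{Binomial}\big(R,\tfrac{e^{\varepsilon'}}{e^{\varepsilon'}+1}\big)\ge W\big]\le\beta$, or $0$ if there are none.

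For uniform $\mu$, this is the pure DP audit of [SNJ23]. Fix the true privacy parameter $\varepsilon>0$, write $q:=1-p$, and define the *surplus*

$$X:=W-pR.$$

The surplus controls the audit's error. If $X\ge\eta m$, Hoeffding's inequality bounds the p-value at $\varepsilon'=\varepsilon+2\eta$ by $e^{-\eta^2m/2}$, so the audit reports a false lower bound with overwhelming confidence. If $X\le o(m)$ and $R=\Omega(m)$, then $\varepsilon_{\rm LB}\le\varepsilon+o(1)$.

**Definition 2.1.** A sequence of designs $\mu_m$ is *asymptotically sound at $\varepsilon$* if, for every $\eta>0$, we have $\sup_M\mathbb P[X\ge\eta m]\to0$. The supremum is over $\varepsilon$-DP algorithms $M$.

**Theorem 2.2** (Informal version of Theorem 5.1 and Corollary 5.2). *Fix any $\varepsilon>0$. A sequence of designs is asymptotically sound at $\varepsilon$ if and only if its entropy is $m-o(m)$ bits. If the coins are any function of a seed of $(1-\Omega(1))m$ bits, then there is an $\varepsilon$-DP algorithm for which, on every seed, the audit reports $\varepsilon+\Omega(1)$ with probability $1-o(1)$.*

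## 3 Related Work

Steinke, Nasr, and Jagielski [SNJ23] consider two departures from their basic design. They allow independent biased coins, with a modified baseline, and they obtain a fixed-size dataset by pairing examples and passing to replacement DP. The underlying coins are independent in both cases. Mahloujifar, Melis, and Chaudhuri [MMC24] extend the audit to $f$-DP, and Keinan, Shenfeld, and Ligett [KSL25] characterize its power. Swanberg et al. [S+25] treat non-uniform priors. Cebere et al. [CEBB26] correct the audit for observational data, assuming independent records with varying inclusion probabilities.

Dependence is known to weaken the consequences of DP [KM11]. Wang, Ying, and Zhang [WYZ14] bound reconstruction accuracy under a general prior using the largest ratio between neighboring prior probabilities. Rogers et al. [RRST16] use codes to construct particular dependent inputs on which an approximate DP algorithm has large max-information.

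The closest work is that of Kontorovich, Sadigurschi, and Stemmer [KSS22]. They show that DP implies generalization up to an additional error $O(\psi)$, where $\psi$ measures how far conditioning on all other records moves the distribution of one record. They also give a distribution for which this is tight. Small $\psi$ is not necessary, however: an exactly balanced split has $\psi=1/2$ and is asymptotically sound. To our knowledge, earlier negative results concern specially chosen distributions. Ours applies to every distribution with a linear entropy deficit, which is what yields a characterization.

Our proofs draw on several existing ideas. Predicting a bit from other bits goes back to Yao [Yao82], and the chain rule in a random order underlies the area theorem of coding theory [AKtB04]. Lemma 5.6 combines offset symmetrization [LRS15] with a weighted union bound over a train/test split [BL03]. Lemma 5.7 applies the exponential mechanism [MT07] to a Lipschitz extension, in the spirit of [BCSZ18] and of reductions from privacy to robustness [HKMN23, AUZ23]. The recursion in Section 6 adapts the double counting of [MMC24].

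## 4 Background

Logarithms and entropies are natural unless we say "bits". We write $d(\cdot,\cdot)$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm.

**Definition 4.1** (Differential Privacy). An algorithm $M$ on $\{-1,+1\}^m$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(s)\in E]\le e^\varepsilon\,\mathbb P[M(s')\in E]+\delta$ for all events $E$ whenever $d(s,s')=1$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use postprocessing and basic adaptive composition. *Randomized response* with parameter $\varepsilon$ reports each input bit correctly with probability $p$, independently, and is $\varepsilon$-DP. The *exponential mechanism* [MT07] samples from a density proportional to $e^{F_s}$ with respect to a fixed measure. It is $\varepsilon$-DP if flipping one bit of $s$ changes $F_s$ by at most $\varepsilon/2$ at every point.

**Proposition 4.2** ([SNJ23, Proposition 5.1]). *If $S$ is uniform and $M$ is $\varepsilon$-DP, then, conditioned on $T=t$, the variable $W$ is stochastically dominated by $\mathsf{Binomial}(\|t\|_1,p)$.*

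By Hoeffding's lemma, the uniform design therefore satisfies, for all $\lambda,\eta\ge0$,

$$\mathbb E[e^{\lambda X}]\le e^{\lambda^2m/8}\qquad\text{and}\qquad\mathbb P[X\ge\eta m]\le e^{-2\eta^2m}.\tag{1}$$

## 5 Theoretical Analysis

### 5.1 Main Result

**Theorem 5.1** (Main Result). *Fix $\varepsilon>0$ and $\gamma\in(0,\log2]$, and let*

$$\eta:=\frac{pq\cdot\min\{\varepsilon,1\}}{40000}\cdot\frac{\gamma}{\log^2(4/\gamma)}.$$

*For every nonempty $A\subset\{-1,+1\}^m$ with $|A|\le e^{-\gamma m}2^m$, there is an $\varepsilon$-DP algorithm $M$ such that*

$$\forall s\in A\qquad\mathbb P_{T\gets M(s)}[X\ge\eta m]\ge1-o(1).$$

*The $o(1)$ term vanishes as $m\to\infty$, uniformly in $A$ and $s$.*

The number of guesses can also be fixed in advance. On the event above, $R\ge\eta m$ and $W/R\ge p+\eta$. Keeping $\lfloor\eta m\rfloor$ of the guesses at random, and padding arbitrarily if there are too few, gives accuracy at least $p+\eta-o(1)$ with probability $1-o(1)$.

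We derive two consequences before giving the proof. For a design $\mu$, let

$$\iota(s):=\log(2^m\mu(s)),\qquad D(\mu):=\mathbb E[\iota(S)]=m\log2-H(\mu).$$

Thus $D(\mu)$ is the entropy deficit.

**Corollary 5.2** (Characterization of Sound Designs). *For every $\varepsilon>0$ and every sequence of designs $\mu_m$,*

$$\lim_{\eta\downarrow0}\ \limsup_{m\to\infty}\ \sup_M\ \mathbb P[X\ge\eta m]\;=\;\lim_{\gamma\downarrow0}\ \limsup_{m\to\infty}\ \mathbb P[\iota(S)\ge\gamma m].$$

*In particular, the sequence is asymptotically sound at $\varepsilon$ if and only if $D(\mu_m)=o(m)$.*

*Proof.* Where $\iota<\eta^2m$, the design is at most $e^{\eta^2m}$ times the uniform distribution. So (1) gives

$$\mathbb P[X\ge\eta m]\le\mathbb P[\iota(S)\ge\eta^2m]+e^{-\eta^2m}.$$

This proves one inequality. For the other, apply Theorem 5.1 to $A=\{s:\iota(s)\ge\gamma m\}$, which has at most $e^{-\gamma m}2^m$ elements.

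Finally, $\iota\le m\log2$, and $\mathbb E[\max\{-\iota(S),0\}]\le1/e$ because $x\log(1/x)\le1/e$. Hence $D(\mu_m)=o(m)$ exactly when $\max\{\iota(S),0\}/m\to0$ in probability. ∎

Call a design *$k$-wise independent* if every $k$ of its coins are fair and independent.

**Corollary 5.3** (Limited Independence). *Fix $\varepsilon>0$. Every sequence of $\lceil m/2\rceil$-wise independent designs is asymptotically sound. For each $\alpha<1/2$, there are $\lceil\alpha m\rceil$-wise independent designs and $\varepsilon$-DP algorithms with $X=\Omega(m)$ with probability $1-o(1)$.*

*Proof.* The first claim follows from a known entropy bound [Fri92, BP18], whose proof we recall. Let $\rho=2^m\mu$. Its Fourier coefficients vanish at levels $1,\dots,\lceil m/2\rceil$. Let $s^{\oplus i}$ be $s$ with bit $i$ flipped. For uniform $s$,

$$0\le\sum_i\mathbb E[\rho(s)\rho(s^{\oplus i})]=\sum_{I\subset[m]}(m-2|I|)\hat\rho(I)^2\le m-2(\mathbb E[\rho^2]-1).$$

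By Jensen's inequality, $D(\mu)\le\log\mathbb E[\rho^2]\le\log(1+m/2)$, and Corollary 5.2 applies.

For the second claim, the Gilbert–Varshamov bound provides a binary linear code of dimension $\Omega(m)$ and distance greater than $\lceil\alpha m\rceil$. The uniform distribution on its dual is $\lceil\alpha m\rceil$-wise independent and has support size $2^{m-\Omega(m)}$. Apply Theorem 5.1. ∎

We turn to the proof of Theorem 5.1. The algorithm holds out a random set $U$ of coins and applies randomized response to them. It separately predicts those coins from the ones outside $U$, and tends to abstain when the prediction and the response disagree. These two steps read disjoint inputs, so their privacy costs do not add. It therefore suffices to find a private prediction with a linear advantage. We first construct a predictor that tolerates adversarial changes to its input, and then make it private.

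Throughout the proof, $m$ is sufficiently large in terms of $\varepsilon$ and $\gamma$. We set

$$\Lambda:=\log(4/\gamma),\qquad L:=5\Lambda,\qquad a:=\frac{\gamma m}{5\Lambda},\qquad b:=me^{-L}.$$

Since $\Lambda\ge1.75$, we have $b/a=\frac54\Lambda e^{-4\Lambda}\le1/500$. For any $n\le m$ and $y\in\{-1,+1\}^n$,

$$\sum_{x\in\{-1,+1\}^n}e^{-L\,d(y,x)}=(1+e^{-L})^n\le e^b.\tag{2}$$

### 5.2 A Robust Predictor

Let $Z$ be a uniform element of $A$ with each bit then flipped independently with probability $1/(1+e^L)$. For $I\subset[m]$, $i\notin I$, and $x\in\{-1,+1\}^m$, define

$$\ell_I(x):=\log\big(2^{|I|}\,\mathbb P[Z_I=x_I]\big),\qquad g_{I,i}(x):=\mathbb E[Z_i\mid Z_I=x_I].$$

Changing one bit of $x$ changes $\mathbb P[Z_I=x_I]$ by a factor of at most $e^L$. Consequently,

$$|\ell_I(x)-\ell_I(x')|\le L\,d(x,x'),\tag{3}$$

$$\ell_{I\cup\{i\}}(x)-\ell_I(x)=\log\big(1+g_{I,i}(x)\,x_i\big)\in[-L,\log2].\tag{4}$$

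Also $\ell_\emptyset=0$. For $s\in A$ we have $\mathbb P[Z=s]\ge|A|^{-1}(1+e^{-L})^{-m}$, so

$$\ell_{[m]}(s)\ge\gamma m-b.\tag{5}$$

The right size for $U$ depends on $A$ and $s$. Biased coins are predictable from nothing, whereas a codeword may be predictable only after most of its bits are seen. Let $\mathcal U$ be the set of powers of two in $(\gamma m/4,\,m/2]$. For $u\in\mathcal U$, put

$$j_0(u):=\max\{0,\,m-4u+1\},\qquad j_1(u):=m-2u+1.$$

Given $U\subset[m]$ of size $u$, let $I_j$ be a uniform $j$-element subset of $[m]\setminus U$. Define

$$\Gamma(U,x):=\mathbb E[\ell_{I_{j_1(u)}}(x)]-\mathbb E[\ell_{I_{j_0(u)}}(x)],$$

and let $\Gamma_u(x)$ be the average of $\Gamma(U,x)$ over all $U$ of size $u$. By (3), both are $2L$-Lipschitz in $x$.

**Lemma 5.4** (Some Scale Is Informative). *For every $s\in A$, we have $\max_{u\in\mathcal U}\Gamma_u(s)\ge a$.*

*Proof.* After averaging over $U$, the set $I_j$ is a uniform $j$-element subset of $[m]$. We have $j_0(u)=j_1(2u)$ when $2u\in\mathcal U$, and $j_0(u)=0$ for the largest $u\in\mathcal U$. Hence $\sum_u\Gamma_u(s)$ telescopes to the average of $\ell_I(s)$ over sets of size $j_1(\min\mathcal U)$. These sets omit fewer than $2\min\mathcal U\le\gamma m$ indices. By (4) and (5),

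$$\sum_{u\in\mathcal U}\Gamma_u(s)\ge\gamma m-b-\gamma m\log2\ge0.3\,\gamma m.$$

The claim follows because $|\mathcal U|\le\Lambda/\log2$ and $0.3\log2>1/5$. ∎

**Lemma 5.5.** *Fix $s$ and $u\in\mathcal U$, and let $U$ be uniform of size $u$. With probability $1-o(1)$, we have $\Gamma(U,s)\ge\Gamma_u(s)-m^{2/3}$.*

*Proof.* Suppose we exchange an element of $U$ with an element outside $U$. Applying the same transposition to $I_j$ exchanges at most one of its elements. By (4), this changes $\ell_{I_j}(s)$ by at most $L+\log2\le2L$. So $\Gamma(U,s)$ changes by at most $4L$.

The Doob martingale that reveals the elements of $U$ one at a time therefore has increments bounded by $4L$. The variance of $\Gamma(U,s)$ is at most $16L^2m$, and Chebyshev's inequality finishes the proof. ∎

Our predictor $h^U(x)\in[-1,1]^U$ is

$$h^U_i(x):=\frac1{2u}\sum_{j=j_0(u)}^{j_1(u)-1}\mathbb E[g_{I_j,i}(x)]\qquad(i\in U).$$

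It depends only on the coordinates of $x$ outside $U$. The next lemma shows that it remains useful even when the input is corrupted by someone who knows $U$.

**Lemma 5.6** (Robust Prediction). *Fix $s$ and $u\in\mathcal U$, and let $U$ be uniform of size $u$. With probability $1-o(1)$, simultaneously for all $x\in\{-1,+1\}^m$,*

$$\langle h^U(x),x_U\rangle-\tfrac1{10}\|h^U(x)\|^2\;\ge\;\tfrac12\Gamma_u(s)-15b-m^{2/3}-16L\,d(s,x).$$

*Proof.* Draw $j$ uniformly from the $2u$ integers $m-4u+1,\dots,m-2u$. If $j\ge0$, let $I=I_j$ and set $c_i=g_{I,i}(x)\,x_i$ for $i\notin I$. If $j<0$, let $I=\emptyset$ and set every $c_i=0$. Then draw a uniform $u$-element subset $U'$ of $[m]\setminus(I\cup U)$, which is possible because $|I|\le m-2u$. Define

$$\Phi_x:=\sum_{i\in U'}\big(c_i-\tfrac3{10}c_i^2\big)-\sum_{i\in U}\big(c_i-\tfrac1{10}c_i^2\big).$$

We first show that $\Phi_x$ is rarely large. With $z_i=c_i-c_i^2/5$,

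$$\Phi_x=\sum_{i\in U'}z_i-\sum_{i\in U}z_i-\frac1{10}\sum_{i\in U\cup U'}c_i^2.$$

Condition on $j$ and $I$, which fixes the $c_i$. Then $(U,U')$ is a uniform pair of disjoint $u$-element subsets of $[m]\setminus I$. We can generate it by choosing $u$ disjoint pairs of indices and tossing a fair coin for each pair to decide which index goes to $U$. Each pair $\{i,i'\}$ satisfies

$$\cosh\Big(\frac{z_i-z_{i'}}{15}\Big)\le\exp\Big(\frac{z_i^2+z_{i'}^2}{225}\Big)\le\exp\Big(\frac{c_i^2+c_{i'}^2}{150}\Big),$$

since $|z_i|\le1.2|c_i|$. Averaging over the coins gives $\mathbb E[e^{\Phi_x/15}]\le1$ for each fixed $x$. By Jensen's inequality and (2),

$$\mathbb E_U\Big[\sum_x\exp\Big(\tfrac1{15}\mathbb E[\Phi_x\mid U]-L\,d(s,x)\Big)\Big]\le e^b.$$

By Markov's inequality, with probability at least $1-1/m$ over $U$,

$$\forall x\qquad\mathbb E[\Phi_x\mid U]\le15\big(L\,d(s,x)+b+\log m\big).\tag{6}$$

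Next we bound the sum over $U'$. For $c\in(-1,1]$ we have $c-0.3c^2\ge\log(1+c)$. Given $U$ and $j\ge0$, adding a uniform element of $U'$ to $I$ produces a uniform $(j+1)$-element subset of $[m]\setminus U$. So (4) telescopes over $j$:

$$\mathbb E\Big[\sum_{i\in U'}\big(c_i-\tfrac3{10}c_i^2\big)\,\Big|\,U\Big]\ge\frac u{2u}\,\Gamma(U,x)\ge\tfrac12\Gamma(U,s)-L\,d(s,x).\tag{7}$$

Finally, $\mathbb E[c_i\mid U]=h_i^U(x)\,x_i$ for $i\in U$. By concavity,

$$\langle h^U(x),x_U\rangle-\tfrac1{10}\|h^U(x)\|^2\ge\mathbb E\Big[\sum_{i\in U}\big(c_i-\tfrac1{10}c_i^2\big)\,\Big|\,U\Big].$$

The right side equals the left side of (7) minus $\mathbb E[\Phi_x\mid U]$. Now apply (6), (7), Lemma 5.5, and the bound $15\log m\le m^{2/3}/2$, which holds for large $m$. ∎

### 5.3 From Robustness to Privacy

We need to preserve a weak correlation with an unknown target vector. The following lemma does so while losing only a factor of $O(L/\varepsilon_0)$.

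**Lemma 5.7** (Private Prediction). *Let $n,u\le m$, let $h:\{-1,+1\}^n\to[-1,1]^u$, and let $\varepsilon_0\in(0,1]$. Set $\theta:=\varepsilon_0/(324L)$. There is an $\varepsilon_0$-DP algorithm mapping $y\in\{-1,+1\}^n$ to $B\in[-1,1]^u$ with the following property. Suppose that $y$, $\sigma\in\{-1,+1\}^u$, and $\kappa\in\mathbb R$ satisfy*

$$\forall x\qquad\langle h(x),\sigma\rangle-\tfrac1{10}\|h(x)\|^2\ge\kappa-16L\,d(y,x).\tag{8}$$

*Then, with probability at least $1-2/m$,*

$$\langle B,\sigma\rangle\ge\theta(\kappa-b)-2\sqrt{m\log m}.$$

*Proof.* Let $\varphi(\tau)=\prod_{i=1}^u(\pi\cosh\tau_i)^{-1}$, which is a probability density on $\mathbb R^u$. Define

$$F_y(\tau):=\max_x\Big\{\theta\langle h(x),\tau\rangle-\frac{\varepsilon_0}2\,d(y,x)\Big\}.$$

The algorithm samples $\tau$ from the density $Q=e^{F_y}\varphi/C_y$, where $C_y$ is the normalizing constant, and outputs $B_i=\tanh\tau_i$.

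We have $C_y<\infty$ because $F_y(\tau)\le\theta\|\tau\|_1$ and $\theta<1$. We have $C_y\ge1$ by Jensen's inequality, because $F_y(\tau)\ge\theta\langle h(y),\tau\rangle$. Flipping a bit of $y$ changes $F_y$ by at most $\varepsilon_0/2$, so the algorithm is $\varepsilon_0$-DP.

Let $x^*=x^*(\tau)$ be the lexicographically first maximizer. Write $h^*=h(x^*)$ and $d^*=d(y,x^*)$.

*Step 1: $h^*$ is correlated with $\sigma$.* Let

$$N(\tau):=\sum_x\exp\Big(\tfrac12\langle h(x),\tau\rangle-\tfrac12\|h(x)\|^2-L\,d(y,x)\Big).$$

For $|c|\le1$, the hyperbolic secant distribution satisfies $\mathbb E_\varphi[e^{c\tau_i/2}]=1/\cos(\pi c/4)\le e^{c^2/2}$. With (2), this gives $\mathbb E_\varphi[N]\le e^b$.

Put $K:=16Ld^*-\|h^*\|^2/10$. Since $\varepsilon_0/2=162\,\theta L$,

$$F_y(\tau)+10\theta K=2\theta\Big(\tfrac12\langle h^*,\tau\rangle-\tfrac12\|h^*\|^2-Ld^*\Big)\le2\theta\log N(\tau).$$

Using $C_y\ge1$ and $2\theta\le1$, we obtain $\mathbb E_Q[e^{10\theta K}]\le\mathbb E_\varphi[N^{2\theta}]\le e^{2\theta b}$. Hypothesis (8) says that $\langle h^*,\sigma\rangle\ge\kappa-K$. By Markov's inequality, with probability at least $1-1/m$,

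$$\theta\langle h^*,\sigma\rangle\ge\theta(\kappa-b/5)-\tfrac1{10}\log m.\tag{9}$$

*Step 2: $B$ inherits this correlation.* Let $\lambda>0$. Evaluating the maximum at $x^*(\tau)$, and using $(\log\cosh)''\le1$, we get

$$F_y(\tau+\lambda\sigma)\ge F_y(\tau)+\lambda\theta\langle h^*,\sigma\rangle,$$

$$\log\varphi(\tau+\lambda\sigma)\ge\log\varphi(\tau)-\lambda\langle B,\sigma\rangle-\lambda^2u/2.$$

Therefore

$$1=\int Q(\tau+\lambda\sigma)\,d\tau\ge\mathbb E_Q\Big[\exp\Big(\lambda\big(\theta\langle h^*,\sigma\rangle-\langle B,\sigma\rangle\big)-\lambda^2u/2\Big)\Big].$$

By a Chernoff bound, $\langle B,\sigma\rangle\ge\theta\langle h^*,\sigma\rangle-\sqrt{2u\log m}$ with probability at least $1-1/m$. Combining this with (9) proves the lemma. ∎

### 5.4 Proof of the Main Result

Let $\varepsilon_1:=m^{-1/2}$ and $\varepsilon_0:=\min\{\varepsilon,1\}/2$. For large $m$ we have $\varepsilon_0\le\varepsilon-\varepsilon_1$.

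**Algorithm 2: A private algorithm that defeats the audit on $A$**

1. On input $s$, choose $u\in\mathcal U$ with probability proportional to $\exp(\varepsilon_1\Gamma_u(s)/(4L))$.
2. Choose a uniform set $U\subset[m]$ of size $u$.
3. Run the algorithm of Lemma 5.7 with $h=h^U$ on $s_{[m]\setminus U}$, obtaining $B\in[-1,1]^U$.
4. Run randomized response with parameter $\varepsilon-\varepsilon_1$ on $s_U$, obtaining $Y\in\{-1,+1\}^U$.
5. For each $i\in U$ independently, set $T_i=Y_i$ with probability $(1+B_iY_i)/2$. Set all remaining coordinates to $0$ and output $T$.

*Proof of Theorem 5.1.* Step 1 is $\varepsilon_1$-DP because $\Gamma_u$ is $2L$-Lipschitz. Given $u$ and $U$, Steps 3 and 4 read disjoint coordinates, so together they are $(\varepsilon-\varepsilon_1)$-DP. Step 5 is postprocessing. Hence Algorithm 2 is $\varepsilon$-DP on the whole cube.

Fix $s\in A$. By Lemma 5.4, Step 1 selects $u$ with $\Gamma_u(s)\ge a-m^{2/3}$, except with probability at most $|\mathcal U|\exp(-m^{1/6}/(4L))=o(1)$.

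Apply Lemma 5.6 to the vectors $x$ that agree with $s$ on $U$. With probability $1-o(1)$, condition (8) holds with

$$y=s_{[m]\setminus U},\qquad\sigma=s_U,\qquad\kappa=a/2-15b-o(m).$$

Since $b\le a/500$, Lemma 5.7 gives $\langle B,s_U\rangle\ge0.468\,\theta a-o(m)$ with probability $1-o(1)$.

Now condition on $U$ and $B$. The surplus is the sum over $i\in U$ of the independent bounded variables $\mathbb I[T_i=s_i]-p|T_i|$. Let $p'=p-O(\varepsilon_1)$ be the accuracy of Step 4. The $i$-th variable has mean

$$p'\cdot\frac{1+B_is_i}2\cdot q\;-\;(1-p')\cdot\frac{1-B_is_i}2\cdot p\;=\;pq\,B_is_i+O(\varepsilon_1).$$

By Hoeffding's inequality, with overall probability $1-o(1)$,

$$X\ge0.46\,pq\,\theta a=0.46\,pq\cdot\frac{\min\{\varepsilon,1\}}{3240\,\Lambda}\cdot\frac{\gamma m}{5\Lambda}\ge\eta m.\qquad∎$$

### 5.5 Tightness

For fixed $\varepsilon$, Theorem 5.1 guarantees a surplus of order $\gamma m/\log^2(4/\gamma)$. Part (b) below shows that no bound valid for all sets can exceed order $\gamma m$.

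**Proposition 5.8.** *Let $M$ be $\varepsilon$-DP.*

*(a) Every design satisfies $\mathbb E[X]\le\sqrt{m\,D(\mu)/2}$.*

*(b) Split $[m]$ into $m/k$ blocks of size $k$, and let $\mu$ be uniform on the vectors whose entries multiply to $+1$ in every block. These vectors have density $e^{-\gamma m}$ with $\gamma=(\log2)/k$, and $\mathbb E[X]\le m/k$.*

*Proof.* (a) The Donsker–Varadhan inequality and (1) give $\lambda\,\mathbb E[X]\le D(\mu)+\lambda^2m/8$. Optimize over $\lambda>0$.

(b) Fix a block. Condition on $T=t$ and on all coins except the $r$ guessed coins of this block, and assume $r\ge1$. Let $\xi\in\{0,1\}^r$ indicate which of these guesses are wrong. The block contributes $rq-|\xi|$ to $X$.

The conditioning fixes the parity of $|\xi|$. Within that parity class, the posterior is proportional to $f(\xi):=\mathbb P[M(s)=t]$, where $s$ is the input corresponding to $\xi$. By DP, $f(\xi)e^{\varepsilon|\xi|}$ is nondecreasing in each coordinate on all of $\{0,1\}^r$. Its average over $|\xi|=j$ is thus nondecreasing in $j$.

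So the law of $|\xi|$ is $\mathsf{Binomial}(r,q)$, conditioned on parity and reweighted by a nondecreasing function. The reweighting can only increase the mean. With $\omega=p-q$, the conditioned binomial has mean

$$rq\,\frac{1-\omega^{r-1}}{1+\omega^r}\quad\text{(even)},\qquad rq\,\frac{1+\omega^{r-1}}{1-\omega^r}\quad\text{(odd)}.$$

In both cases, $rq-\mathbb E|\xi|\le2qr\omega^{r-1}=(1-\omega)r\omega^{r-1}\le1$. Sum over the blocks. ∎

Part (a) is also tight up to a factor depending on $\varepsilon$. Take independent coins with mean $\alpha>0$, so that $D(\mu)\le\alpha^2m$. Randomized response, keeping only the positive answers, has $\mathbb E[X]=pq\,\alpha m$.

## 6 Sampling a Fixed-Size Dataset

Let $m=2n$, and include a uniformly random set of exactly $n$ examples. We identify $s$ with its set of included examples. This design is asymptotically sound by Corollary 5.2, but that says nothing about deviations of order $\sqrt R$, which determine the confidence level.

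We consider an auditor who outputs a set $V$ of exactly $r$ examples and guesses that they are included, so $W=|V\cap S|$. Let $P(w)$ be the probability mass function of $\mathsf{Binomial}(r,p)$, and let $w_0$ be a mode.

**Theorem 6.1** (Exactly Half Included).

*(a) If $M$ is $(\varepsilon,\delta)$-DP and $v$ is an integer with $w_0\le v\le\min\{r,n\}$, then*

$$\mathbb P[W\ge v]\le\frac{P(v)}{P(w_0)}+n\delta\cdot\frac{v-w_0}{w_0+1}.$$

*(b) Fix $\varepsilon,z>0$. Suppose $r\to\infty$, $m/r^2\to\infty$, and $(v-pr)/\sqrt{rpq}\to z$. Then*

$$\sup_{M\ \varepsilon\text{-DP}}\mathbb P[W\ge v]\to e^{-z^2/2}.$$

The correct p-value is thus the binomial mass relative to its mode, rather than the binomial tail. Nominal levels of 5% and 1% have limiting worst-case errors of about 26% and 6.7%. To restore a 5% level, the threshold must move from $1.645$ to $\sqrt{2\log20}\approx2.448$ standard deviations.

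*Proof of (a).* For $w_0\le w\le v$, let $k=n-v+w$. Let $\alpha_w$ be the probability that $W\ge w$ when the input is a uniform set of size $k$. We want to bound $\alpha_v$.

For $w>w_0$, draw a uniform set $S$ of size $k$ and a uniform $i\in S$, and let $S'=S\setminus\{i\}$. Then $S'$ is uniform of size $k-1$, and $i$ is uniform outside $S'$. For fixed $(S,i)$, apply DP to the event

$$\{V:i\in V,\ |V\cap S|\ge w\}=\{V:i\in V,\ |V\cap S'|\ge w-1\}.$$

Averaging over $(S,i)$ gives

$$\frac wk\,\alpha_w\le e^\varepsilon\,\frac{r-w+1}{m-k+1}\,\alpha_{w-1}+\delta.$$

We have $k\le n\le m-k+1$ and $e^\varepsilon(r-w+1)/w=P(w)/P(w-1)\le1$. Hence

$$\alpha_w\le\frac{P(w)}{P(w-1)}\,\alpha_{w-1}+\frac{n\delta}{w_0+1}.$$

Iterate, starting from $\alpha_{w_0}\le1$. ∎

For the matching lower bound, the algorithm privately counts the included examples on which it abstains. The total is known, so this count reveals approximately how many of its guesses are right, at no privacy cost to the guessed examples.

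*Proof of (b).* The upper bound follows from (a) and the local limit theorem for the binomial distribution. That theorem also gives $P^*:=P(w_0)=\Theta(r^{-1/2})$ and $\max_w|P(w+1)-P(w)|=o(P^*)$.

For the lower bound, let $\nu(j)\propto e^{-\varepsilon|j|}$ be a probability mass function on $\mathbb Z$. Set $v'=v+\lceil r^{1/4}\rceil$ and $c=n-v'$. For each set $V$ of size $r$, define

$$f_V(s):=\binom mr^{-1}(2p)^{|V\cap s|}\,(2q)^{r-|V\cap s|}\;\nu\big(|s\setminus V|-c\big).$$

Flipping one bit changes either $|V\cap s|$ or $|s\setminus V|$, but not both. So it changes $f_V(s)$ by a factor of at most $e^\varepsilon$.

The sum $\sum_Vf_V(s)$ depends only on $k=|s|$, and we call it $G(k)$. We claim that

$$G(k)=P(k-c)+o(P^*)\qquad\text{uniformly in }k.\tag{10}$$

Let $C=2+1/\varepsilon$. If $|k-n|\le Cr$, the fraction of sets $V$ with $|V\cap s|=w$ is $\binom rw2^{-r}(1+O(r^2/m))$, uniformly in $w$. Therefore

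$$\sum_{V:\,|V\cap s|=w}f_V(s)=(1+o(1))\,P(w)\,\nu(k-c-w).\tag{11}$$

Summing over $w$ gives (10), since $\nu$ has a finite first moment and the increments of $P$ are $o(P^*)$. If $|k-n|>Cr$, then $|k-c-w|\ge(C-1)r$ for all $0\le w\le r$. In that case $P(k-c)=0$ and $G(k)\le2^re^{-\varepsilon(C-1)r}=o(P^*)$. This proves (10).

Fix $\zeta\in(0,1)$. Let $M(s)$ output each $V$ with probability $(1-\zeta)f_V(s)/P^*$, and output $\bot$ otherwise. By (10), the probability of $\bot$ is at least $\zeta-o(1)$ on every input, and it differs by $o(1)$ between neighboring inputs. So $M$ is well defined and $\varepsilon$-DP for large $r$. We postprocess $\bot$ into a fixed set of $r$ guesses.

At $k=n$, equation (11) gives

$$\mathbb P[W\ge v]\ge(1-\zeta-o(1))\sum_{w\ge v}\frac{P(w)}{P^*}\,\nu(v'-w).$$

The terms with $|w-v'|\le r^{1/4}$ all have $w\ge v$. They carry $\nu$-mass $1-o(1)$, and they satisfy $P(w)/P^*\to e^{-z^2/2}$ uniformly. Letting $\zeta\downarrow0$ completes the proof. ∎

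## 7 Discussion

An auditor who keeps the binomial test, and wants it to be sound against every private algorithm, cannot save a constant fraction of the random bits by any choice of design. Smaller deficits do not bias the estimate asymptotically when a constant fraction of the coins is guessed. Section 6 shows that they can still change the confidence level by a large factor.

**Limitations:** Algorithm 2 depends on the set $A$ and is not efficient. This is unavoidable if secure pseudorandom generators exist, since an efficient algorithm that defeated the audit would distinguish pseudorandom coins from uniform ones. Our constants are far from optimized, and we do not claim that DP-SGD behaves like either of our constructions. The positive direction of Corollary 5.2 is proved only for pure DP. Theorem 6.1 covers only guesses of a single sign.

**Directions for further work:**

- **The logarithmic gap:** For fixed $\varepsilon$, the surplus that can be guaranteed on every set of density $e^{-\gamma m}$ lies between order $\gamma m/\log^2(4/\gamma)$ and order $\gamma m$. We do not know the exact order.
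- **Approximate DP:** The example of [RRST16] suggests that much smaller deficits matter when $\delta>0$. A characterization would probably need a quantity other than entropy.
- **Other balanced designs:** It would be useful to extend Theorem 6.1 to guesses of both signs and to splits that are balanced within each class.

## References

[AKtB04] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.

[AUZ23] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.

[BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.

[BL03] A. Blum, J. Langford. PAC-MDL bounds. *COLT*, 2003.

[BP18] A. Bhangale, A. Potukuchi. A note on the joint entropy of $n/2$-wise independence. *ISIT*, 2018.

[CEBB26] T. Cebere, M. Even, L. Bleistein, A. Bellet. Privacy auditing in zero (0) training runs. arXiv:2605.14591.

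[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[Fri92] J. Friedman. On the bit extraction problem. *FOCS*, 1992.

[HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.

[KM11] D. Kifer, A. Machanavajjhala. No free lunch in data privacy. *SIGMOD*, 2011.

[KSL25] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[KSS22] A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704.

[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[MMC24] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

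[RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

[S+25] M. Swanberg et al. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

[SNJ23] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. arXiv:2305.08846.

[WYZ14] W. Wang, L. Ying, J. Zhang. On the relation between identifiability, differential privacy and mutual-information privacy. arXiv:1402.3757.

[Yao82] A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
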